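# Matrix Cube Bounds and the True Stability Radius: Dimension-Free Tightness in Terms of Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorem gives a computable bound on the uncertainty level at which a time-varying linear system has a quadratic Lyapunov function. We compare this bound with stability itself. Suppose that at level ρ the system contracts at rate α in some norm in which all its matrices have norm at most κα. Then ρ exceeds the bound by a factor independent of the dimension and of the number of perturbation blocks:

- O(κ) for real data with repeated scalar blocks of bounded size;
- O(√κ log 2κ) for real data with full blocks only, which includes interval uncertainty;
- O(log 2κ) when all perturbations are complex and the scalar blocks have bounded size.

The exponents 1 and 1/2 cannot be lowered. In discrete time, the worst-case loss under interval uncertainty has exactly the order of the square root of the time constant.

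1. Time-varying systems with structured norm-bounded uncertainty
   - Three radii and two examples
   - What is known
   - Stiffness
2. Tightness with respect to the true stability radius
   - Theorem and proof
   - Application: discrete time
   - The complex case

## 1. Time-varying systems with structured norm-bounded uncertainty

### Three radii and two examples

Consider a system in ℝ^m,

$$\dot z(t)=M(t)z(t),\qquad M(t)\in\mathcal U_\rho=A+\rho\,\mathfrak X,$$

where

$$\mathfrak X=\Big\{\sum_{k=1}^K B_k\Delta_kC_k:\ \Delta_k\in\mathbb R^{d_k\times d_k},\ \|\Delta_k\|\le1,\ \ \Delta_k=\delta_kI\ \text{ for }k\in\mathcal I_s\Big\}.$$

We call a set of this form, square or rectangular, *structured*. Blocks with k ∈ 𝓘_s are *scalar*. The others, including all 1×1 blocks, are *full*. Let μ be the largest size of a scalar block, with μ = 1 if there is none. Interval uncertainty, |Ξ_ij| ≤ D_ij, has only 1×1 blocks.

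We write |·| for the Euclidean norm, ‖·‖ for the spectral norm, ‖·‖_F for the Frobenius norm, and ‖·‖_N for the operator norm induced by a norm N.

The system has three radii, ρ̄ ≤ ρ\* ≤ ρ_∞. Each is the supremum of the levels ρ with a certain property.

- The **true stability radius** ρ_∞: the system is uniformly exponentially stable.
- The **Lyapunov Stability Radius** ρ\*: some X ≻ 0 satisfies MᵀX + XM ≺ 0 for all M ∈ 𝒰_ρ.
- The **Matrix Cube bound** ρ̄: the following LMIs are solvable.

$$\begin{gathered}X\succeq I,\qquad -I-A^TX-XA\succeq\rho\textstyle\sum_kX_k,\\ X_k\succeq\pm[XB_kC_k+C_k^TB_k^TX]\quad(k\in\mathcal I_s),\\ \begin{bmatrix}X_k-\lambda_kC_k^TC_k&XB_k\\B_k^TX&\lambda_kI\end{bmatrix}\succeq0\quad(k\notin\mathcal I_s).\end{gathered}\tag{A[ρ]}$$

The Matrix Cube Theorem [2, 3] gives ρ\* ≤ O(1)√μ·ρ̄, with factor π/2 when all blocks are full. It does not address ρ_∞, and two examples show that no such estimate holds there.

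**Example 1 (interval uncertainty).** Let n ≥ 8, ω = 2π/n and r = √(cos ω). With indices mod n and |δ_i| ≤ ρ, consider

$$\dot a_i=-a_i+r(b_i+\delta_ic_i),\quad \dot b_i=-b_i+r\frac{a_{i+1}+a_{i-1}}2,\quad \dot c_i=-c_i+r\frac{a_{i+1}-a_{i-1}}2 .$$

Write this as ż = (P_δ − I)z, and let N(z) = max_i max{|a_i|, |b_i| + |c_i|}. For ρ = 1 we have ‖P_δ‖_N ≤ r, so N decays at rate 1 − r.

Now let ψ_i = ωi + φ, and take

$$a_i=\cos\psi_i,\quad b_i=r\cos\omega\cos\psi_i,\quad c_i=-r\sin\omega\sin\psi_i,\quad \delta_i=-2\tan\omega\sin2\psi_i .$$

Substitution gives ȧ_i = −sin²ω cos 3ψ_i and ḃ_i = ċ_i = 0. As functions of φ, the state is a first harmonic and the velocity is a third harmonic. So zᵀXż has mean zero for every X, and cannot be negative for all φ. Hence ρ\* ≤ 2 tan ω, while ρ_∞ ≥ 1.

**Example 2 (scalar blocks of size 2).** Let n = 8, ω = π/4 and r = (cos ω + ½ sin ω)^{−1/2}, so that 1 − r > 1/35. Keep the equation for b_i and set

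$$\dot a_i=-a_i+r(b_i+f_i),\quad \dot c_i=-c_i-\delta_if_i+r\frac{a_{i+1}-a_{i-1}}2,\quad \dot f_i=-f_i+\delta_ic_i .$$

Let N(z) = max_i max{|a_i|, |b_i| + (c_i² + f_i²)^{1/2}}. The system matrix is −I + P + R_δ, where ‖P‖_N ≤ r, ‖R_δ‖_N ≤ ρ, and R_δ generates isometries of N. So N decays at rate 1 − r at every level ρ.

Take a_i and b_i as in Example 1, h = ½ r sin ω, c_i = −h sin ψ_i, f_i = h cos ψ_i and δ_i = −2 sin 2ψ_i. The velocity is

$$\dot a_i=\dot b_i=0,\qquad \dot c_i=h\sin3\psi_i,\qquad \dot f_i=-h\cos3\psi_i .$$

As before, this gives ρ\* ≤ 2, while ρ_∞ = ∞.

### What is known

Helton, Klep, McCullough and Schweighofer [6] showed that the constant of the matrix cube relaxation is sharp. Scaled small-gain tests such as (A[ρ]) are exact for perturbations that are operators with memory (Megretski and Treil [10], Shamma [15]). Our perturbations have no memory.

For a single time-varying gain, Megretski [9] asked whether the loss is bounded independently of the order of the system. A statement on circulant matrices that would have implied this was refuted by him and by Rump [14].

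In discrete time, quadratic Lyapunov functions estimate the growth rate of a general matrix family within a factor √m (Ando and Shih [1], Blondel, Nesterov and Theys [4]). The sum-of-squares guarantees of Parrilo and Jadbabaie [11] depend on m or on the number of matrices.

We know of no published estimate of the loss in uncertainty level, for general A and several blocks, that is free of m and K.

### Stiffness

Both examples become extreme only when the state can move much faster than it decays. Is that the only way for ρ̄ to be poor? If so, at what rate does it deteriorate, and does the type of block matter?

**Definition.** Let κ ≥ 1. The level ρ is *stable with stiffness κ* if there are a norm N and a number α > 0 such that

$$\|e^{tM}\|_N\le e^{-\alpha t}\ \ (t\ge0),\qquad \|M\|_N\le\kappa\alpha\qquad\forall M\in\mathcal U_\rho .$$

Let ρ_κ be the supremum of such levels, or 0 if there are none.

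The norm N is arbitrary, and it decays at rate α along all trajectories. Conversely, suppose all transition matrices satisfy ‖Φ(t)‖ ≤ ce^{−αt}. Then N(z) = sup_{t,Φ} e^{αt}|Φ(t)z| works, with κ = c·max‖M‖/α. Hence ρ_∞ = sup_κ ρ_κ.

## 2. Tightness with respect to the true stability radius

### Theorem and proof

Let K_G < 1.783 be Grothendieck's constant, and put γ = K_G√μ.

**Stiffness Theorem.** *For real data, every m and K, and every κ ≥ 1:*

*(i) ρ_κ ≤ γκ·ρ̄.*

*(ii) If all blocks are full, in particular under interval uncertainty, then*

$$\rho_\kappa\le 610\,\sqrt\kappa\,\log_2(100\kappa)\cdot\bar\rho .$$

*(iii) The exponents of κ in (i) and (ii) cannot be lowered, even with ρ\* in place of ρ̄. For arbitrarily large κ there are interval systems with ρ_κ ≥ (√κ/8)ρ\* > 0. There is also a single system with μ = 2 for which 0 < ρ\* ≤ 2 and ρ_κ ≥ κ/35 − 2 for all κ.*

**Proof.** Part (iii) follows from the examples, in both of which A is Hurwitz and so ρ\* > 0. In Example 1, level 1 is stable with stiffness κ = 2/(1−r). Since r⁴ ≥ 1/2,

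$$\tan^2\omega=(1-r^4)/r^4\le8(1-r)=16/\kappa,\tag{1}$$

and therefore ρ\* ≤ 8/√κ. In Example 2, level ρ is stable with stiffness 35(2+ρ).

For the upper bounds, steps A and B reduce the LMIs to a system with matrix-valued state and prove (i). Step C shows that two terms of the perturbation series control the whole series. Steps D and E bound these two terms when all blocks are full.

**A. The lifted system.** Let B = [B_1, …, B_K], C = [C_1; …; C_K] and |z|²_X = zᵀXz. By *scalings* we mean matrices X ≻ 0 and S = Diag{S_k} ≻ 0 with S_k = λ_kI for full blocks. Suppose some scalings satisfy

$$A^TX+XA+\theta\,(C^TSC+XBS^{-1}B^TX)\prec0.\tag{C[θ]}$$

Multiply (X, S) by a large constant. Then X_k = C_kᵀS_kC_k + XB_kS_k⁻¹B_kᵀX solves (A[θ]).

For a matrix F and σ > 0, the discrete-time counterpart is

$$|Fz+\sigma Bu|_X^2+\sigma|Cz|_S^2<|z|_X^2+\sigma|u|_S^2\qquad\forall(z,u)\ne0.\tag{D[F,σ]}$$

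For h > 0, (D[I+hA, hθ]) implies (C[θ]). To see this, drop the nonnegative term h²|Az + θBu|²_X and put u = S⁻¹BᵀXz.

A *lifted perturbation* is a map on matrices Z with any number ν of columns, of the form

$$\mathbf E(Z)=\sum_kB_k\mathbf D_k(C_kZ).$$

For a full block, **D**_k is a linear contraction of the Frobenius norm. For a scalar block, it is right multiplication by a ν×ν matrix of norm at most 1. Call (F, σ) *lifted-stable* if every sequence Z_{t+1} = FZ_t + σ**E**_t(Z_t) tends to 0. The next lemma is the standard duality argument (compare [10, 15]).

**Lemma 1.** *If (F, σ) is lifted-stable, then (D[F,σ]) is solvable.*

*Proof.* Suppose it is not. The differences of the two sides of (D[F,σ]) form a convex cone of quadratic forms that misses the positive definite cone. Separate the two cones by a nonzero matrix [Z;U][Z;U]ᵀ, and put Z₊ = FZ + σBU. Varying X and the S_k independently gives

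$$Z_+Z_+^T\succeq ZZ^T,\qquad U_kU_k^T\preceq C_kZZ^TC_k^T\ \ (k\in\mathcal I_s),\qquad\|U_k\|_F\le\|C_kZ\|_F\ \ (k\notin\mathcal I_s).$$

In particular Z ≠ 0. The last two conditions say exactly that U_k = **D**_k(C_kZ) for admissible maps **D**_k.

Start from Z_0 = [Z, 0], with m extra columns. If Z_tZ_tᵀ ⪰ ZZᵀ, then Z_t = [Z, Z′]O for some Z′ and some orthogonal O. The input [U, 0]O satisfies the same two conditions relative to Z_t. It leads to Z_{t+1} = [Z₊, FZ′]O, so again Z_{t+1}Z_{t+1}ᵀ ⪰ ZZᵀ. This sequence does not tend to 0. ∎

**B. Lifting a norm.** For a seminorm N, define

$$\tilde N(Z)=\sup\big\{\mathbb E|Z^T\eta|:\ \eta\text{ a random vector with }\mathbb E|\eta^Tz|\le N(z)\ \ \forall z\big\}.$$

This seminorm lies between the maximum and the sum of the values of N on the columns of Z. So it is a norm when N is.

We use Grothendieck's inequality in the following form [12, Theorem 2.5]. For finitely many integrable random variables f_i and vectors h_i with |h_i| ≤ 1,

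$$\mathbb E\Big|\sum_if_ih_i\Big|\le K_G\max_{\delta_i=\pm1}\mathbb E\Big|\sum_i\delta_if_i\Big|.\tag{2}$$

For 1×1 blocks, the next lemma is a form of Krivine's theorem on Banach lattices [12, Corollary 2.6]. The idea of using such an inequality to produce a Euclidean norm goes back to Johnson and Jones [7].

**Lemma 2.** *Let N and N′ be seminorms.*

*(a) If N′(Mz) ≤ cN(z) for all z, then Ñ′(MZ) ≤ cÑ(Z).*

*(b) If N′(Ξz) ≤ cN(z) for all z and all Ξ in a structured set with scalar blocks of size at most μ, then Ñ′(**E**(Z)) ≤ γcÑ(Z) for all lifted perturbations of that set.*

*Proof.* Part (a) follows from the definition. For (b), absorb c into N. We first note that

$$\sum_k|M_kz|\le N(z)\ \ \forall z\quad\Longrightarrow\quad\sum_k\|M_kZ\|_F\le\tilde N(Z).\tag{3}$$

To see this, take η = K√(π/2)·M_kᵀg, with k uniform and g standard Gaussian. Then use 𝔼|Mg| ≥ √(2/π)‖M‖_F, which is Jensen's inequality in singular coordinates.

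Let η be admissible for N′. Choose a random unit vector w with ηᵀ**E**(Z)w = |**E**(Z)ᵀη|, and put H = 𝔼ηwᵀ. Define M_k = HᵀB_kC_k for scalar blocks and M_k = ‖HᵀB_k‖_F·C_k for full blocks. Then

$$\mathbb E|\mathbf E(Z)^T\eta|=\sum_k\operatorname{Tr}\big(H^TB_k\mathbf D_k(C_kZ)\big)\le\sqrt\mu\sum_k\|M_kZ\|_F .$$

For a full block this is Cauchy–Schwarz. For a scalar block, the term is at most the trace norm of M_kZ, and this matrix has rank at most μ. By (3), it remains to show that Σ_k|M_kz| ≤ K_G N(z).

Fix z and form a list of vectors v_i:

- A scalar block contributes B_kC_kz.
- A full block contributes β_l|C_kz|·B_ke_l for l ≤ d_k, where β is a nonnegative unit vector with Σ_l β_l|HᵀB_ke_l| = ‖HᵀB_k‖_F.

Then Σ_k|M_kz| = Σ_i|Hᵀv_i|, and every sum Σ_i ±v_i equals Ξz for some admissible Ξ. With suitable unit vectors h_i, (2) gives

$$\sum_i|H^Tv_i|=\mathbb E\,w^T\sum_i(\eta^Tv_i)h_i\le K_G\max_\Xi N'(\Xi z)\le K_GN(z).\qquad∎$$

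**Normalization.** Let ρ > 0 be stable with stiffness κ. Absorb ρ into B and rescale time, so that ρ = 1 and α = 1/κ. Solvability of (C[θ]) for the new data gives ρ̄ ≥ θρ for the old data. Now ‖A+Ξ‖_N ≤ 1 on 𝔛, and by symmetry ‖Ξ‖_N ≤ 1. Since e^{τM} − I − τM = ∫₀^τ (τ−s)e^{sM}M² ds,

$$\|I+\tau(A+\Xi)\|_N\le1-\alpha\tau+\tau^2\qquad(\tau>0,\ \Xi\in\mathfrak X).\tag{4}$$

By Lemma 2, the map I + τA + τθ**E** has Ñ-norm at most 1 − ατ + τ² + γθτ. This is less than 1 when θ < α/γ and τ is small. Lemma 1 now gives (C[θ]), which proves (i).

**C. Two terms control the series.** For a matrix F and a bounded set 𝒴 of matrices, let v_q(n) be the supremum of the N-norms of

$$\sum_{1\le t_1<\dots<t_q\le n}F^{n-t_q}\,Y^{(q)}_{t_q}\,F^{t_q-t_{q-1}-1}\cdots Y^{(1)}_{t_1}\,F^{t_1-1},\qquad Y_t^{(\ell)}\in\mathcal Y.\tag{5}$$

The q sequences Y^{(ℓ)} are chosen independently of one another.

**Lemma 3.** *If 𝒴 is structured, the coefficient of θ^q in (F+θ**E**_n)⋯(F+θ**E**_1) has Ñ-norm at most γ^q v_q(n).*

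*Proof.* On sequences x = (x_1, …, x_{n+1}) of vectors, put (W_Y x)_t = Σ_{s<t} F^{t−s−1}Y_s x_s. These maps form a structured set, with blocks indexed by pairs (s, k). Applied to z, the matrix (5) gives the last component of

$$W_{Y^{(q)}}\cdots W_{Y^{(1)}}(F^{t-1}z)_t .$$

Define seminorms N_q(x) = N(x_{n+1}) and N_{ℓ−1}(x) = max_Y N_ℓ(W_Y x). Then N_0((F^{t−1}z)_t) ≤ v_q(n)N(z). The coefficient in question has the same factorization, with **E**_s in place of Y_s. Apply Lemma 2(b) q times and Lemma 2(a) once. ∎

**Lemma 4.** *If 𝒴 = −𝒴 and ‖F+Y‖_N ≤ 1+ε on 𝒴, then v_1(n) ≤ (1+ε)ⁿ√n and v_2(n) ≤ (1+ε)ⁿ√2·n.*

*Proof.* Fix z and η of norm 1 in N and its dual N_*, respectively. The function ηᵀ(F+ξ_nY_n)⋯(F+ξ_1Y_1)z of the signs ξ_t is bounded by (1+ε)ⁿ in absolute value. Its n Fourier coefficients of degree one are the terms of (5) with q = 1, paired with η and z. Parseval's identity and Cauchy–Schwarz give the first bound.

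For the second bound, choose each Y_t from {Y_t^{(1)}, Y_t^{(2)}} by an independent fair coin. With probability at least 1/4, the Fourier coefficient at a pair s < t equals the corresponding term c_{st} of (5). Averaging Parseval's identity gives Σc_{st}² ≤ 4(1+ε)^{2n}. There are at most n²/2 such terms. ∎

The next lemma is a discrete version of the principle behind Lyons' extension theorem [8]: at regularity 1/2, iterated sums of orders one and two control all higher orders.

**Lemma 5.** *Let 𝒴 be structured, let ‖F‖_N ≤ 1, and let n₀ be a power of 2. Suppose that*

$$v_1(n)\le\beta\sqrt n,\qquad v_2(n)\le\sqrt2\,\beta^2n\qquad(n=1,2,4,\dots,n_0).$$

*If x₀ = γθβ√n₀ ≤ √2/8, then every product of n₀ maps F + θ**E**_t has Ñ-norm at most 1 + 1.5x₀.*

*Proof.* Put x = γθβ√n. In a product of n maps, the terms of orders 0, 1 and 2 in θ have norms at most 1, x and √2x², by Lemmas 2 and 3. Let R(n) be the supremum of the norm of the rest.

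We claim that R(n) ≤ 6x³ for n = 1, 2, 4, …, n₀. Clearly R(1) = 0. Suppose the claim holds for some n ≤ n₀/2, so that x ≤ 1/8. Splitting a product of 2n maps into halves gives

$$\begin{aligned}R(2n)&\le2R(n)+2\sqrt2x^3+2x^4+2R(n)(x+\sqrt2x^2)+R(n)^2\\&\le(12+2.83+0.25+1.77+0.08)\,x^3\le6(\sqrt2x)^3 .\end{aligned}$$

This proves the claim. Finally, √2x₀² + 6x₀³ ≤ x₀/2. ∎

**D. Linearizing over a unit of time.** From now on all blocks are full. Applying Lemma 4 directly to (4) would require steps of length τ ≤ α and would again lose a factor κ. We need steps of length of order 1.

Let J be the least integer with 2^J ≥ 50κ, and let ε = 2^{−J}. Let τ = 1/(50w), where w is a power of 2 so large that τ ≤ α/2. Put

$$A'=A+\tfrac\alpha2I,\qquad F=I+\tau A'.$$

By (4), ‖F + τΞ‖_N ≤ 1 on 𝔛.

**Lemma 6.** *For Ξ_1, …, Ξ_w ∈ 𝔛, let Ψ = τΣ_t F^{w−t}Ξ_tF^{t−1}. Then*

$$\big\|F^w+\tfrac1{2J}\Psi\big\|_N\le1+\varepsilon .$$

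*Proof.* Fix z and η with N(z) = N_*(η) = 1, and put g = 1 − ηᵀF^w z.

*1°. Coordinates adapted to z and η.* Add to 𝔛 a 1×1 block with B_0 = z and C_0 = ηᵀ. The enlarged perturbations have N-norm at most 2, and ‖A′‖_N ≤ 3/2. Since 3/2 + 2K_G < 6, Lemmas 2 and 1 show that (D[A′/6, 1/6]) is solvable for the enlarged structure.

Change coordinates so that X = I. Replace each pair (B_k, C_k), including k = 0, by (λ_k^{−1/2}B_k, λ_k^{1/2}C_k). These changes preserve the perturbation set and all numbers ηᵀMz. Setting the state or the input to zero in (D[A′/6, 1/6]) gives

$$\|A'\|\le6,\qquad\|B\|^2,\ \|C\|^2,\ |z|^2,\ |\eta|^2\le6 .$$

Now discard the extra block. For 1 ≤ t ≤ w define

$$y_t=\sqrt\tau\,CF^{t-1}z,\qquad p_t=\sqrt\tau\,B^T(F^T)^{w-t}\eta,\qquad(Gu)_t=\tau\sum_{s<t}CF^{t-s-1}Bu_s .$$

We have wτ = 1/50 and ‖F^t‖ ≤ e^{0.12} for t ≤ w. Hence |y| ≤ 1, |p| ≤ 1 and ‖G‖ ≤ 1/5.

*2°. What stability gives.* Let Δ = Diag{Δ_{tk}} collect the perturbation blocks over w steps. Run z_{t+1} = (F + τΣ_k B_kΔ_{tk}C_k)z_t from z_1 = z. The inputs u_{tk} = √τ·Δ_{tk}C_kz_t satisfy u = Δ(y + Gu), and ηᵀz_{w+1} = ηᵀF^w z + pᵀu. Since ηᵀz_{w+1} ≤ 1,

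$$p^T(I-\Delta G)^{-1}\Delta y\le g\qquad\text{for every admissible }\Delta.\tag{6}$$

*3°. Level sets.* For j = 1, …, J, let Λ_j be the set of pairs (t, k) with

$$\varepsilon4^{j-1}|y_{tk}|\le|p_{tk}|<\varepsilon4^j|y_{tk}|,$$

and let m_j = Σ_{Λ_j}|p_{tk}||y_{tk}|. The restrictions of p and y to Λ_j satisfy |p_{Λ_j}|·|y_{Λ_j}| ≤ 2m_j.

Take Δ_{tk} = p_{tk}y_{tk}ᵀ/(|p_{tk}||y_{tk}|) on Λ_j, and Δ_{tk} = 0 elsewhere. This choice is admissible because the blocks are full. Expanding (6) in a Neumann series gives

$$g\ge m_j-2m_j\sum_{i\ge1}5^{-i}=m_j/2 .$$

A pair outside all the sets Λ_j has |p_{tk}| ≤ ε|y_{tk}| or |y_{tk}| ≤ ε|p_{tk}|. Therefore

$$\eta^T\Psi z\le\sum_{t,k}|p_{tk}||y_{tk}|\le2Jg+\varepsilon(|y|^2+|p|^2)\le2Jg+2\varepsilon .$$

It follows that ηᵀ(F^w + Ψ/(2J))z ≤ 1 + ε. ∎

**E. End of the proof.** We check the hypotheses of Lemma 5 for F and 𝒴 = τ𝔛, with β = 6J/√w and n₀ = 2^J w.

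For n ≤ w, the triangle inequality gives v_1(n) ≤ nτ ≤ √(n/w) and v_2(n) ≤ (nτ)² ≤ n/w.

For n = jw with j ≤ 2^J, cut time into j windows of w steps. By Lemma 6, Lemma 4 applies to F^w and the symmetric set of all matrices Ψ/(2J). Also (1+ε)^j ≤ e. Pairs t_1 < t_2 within a single window contribute at most (wτ)² ≤ 1 per window. Hence

$$v_1(n)\le2eJ\sqrt j\le\beta\sqrt n,\qquad v_2(n)\le4\sqrt2\,eJ^2j+j\le\sqrt2\,\beta^2n .$$

Take θ = 1/(610J√κ). Since 2^J < 100κ, we have x₀ = 6K_GθJ·2^{J/2} ≤ √2/8. By Lemma 5, every product of n₀ maps F + θτ**E**_t has norm less than 1.27.

For s = 1 + ατ/2 we have s^{n₀} ≥ 1 + α2^J/100 ≥ 1.5. So (F/s, θτ/s) is lifted-stable. This pair equals (I + hA, hθ) with h = τ/s, so Lemma 1 gives (C[θ]). Since J ≤ log₂(100κ), part (ii) follows. ∎

**Remark.** A factor log κ separates (ii) from Example 1. We do not know whether it can be removed.

### Application: discrete time

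For the system z_{t+1} = M_t z_t with M_t ∈ 𝒰_ρ, step D is not needed. The logarithm disappears, and scalar blocks also obey the square-root law.

Let r(ρ) be the joint spectral radius of 𝒰_ρ. Let r̄(ρ) be the infimum of those s > 0 for which (D[A/s, ρ/s]) is solvable. It can be computed by bisection over LMIs of polynomial size. Putting u_k = Δ_kC_kz shows that a solution of (D[A,ρ]) is a quadratic Lyapunov certificate, and likewise that r(ρ) ≤ r̄(ρ).

**Corollary.** *For real data and all ρ, θ > 0,*

$$\bar r(\theta\rho)\le\min\{1+\gamma\theta,\ e^{12\gamma^2\theta^2}\}\;r(\rho).$$

*In particular, if r(ρ) ≤ e^{−1/T}, then (D[A,ρ′]) is solvable at ρ′ = ρ/(7√(μT)). Conversely, for arbitrarily large T there are interval systems with r(1) ≤ e^{−1/T} and no quadratic Lyapunov certificate at level 6/√T.*

With θ = 1, the joint spectral radius of any interval matrix family is thus estimated within the factor 1 + K_G < 2.79.

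*Proof.* For r > r(ρ) there is a norm N with ‖M‖_N ≤ r on 𝒰_ρ (Rota and Strang [13]). Put F = A/r and 𝒴 = (ρ/r)𝔛. By Lemma 2, each map F + θ**E** has Ñ-norm at most 1 + γθ. This is at most e^{12γ²θ²} when γθ > 1/8.

When γθ ≤ 1/8, Lemma 4 allows β = 1 in Lemma 5. Choose n₀ so that 1/8 < x₀ ≤ √2/8. Products of n₀ maps then have norm at most 1 + 12x₀² ≤ exp(12γ²θ²n₀). Lemma 1 gives the inequality as r decreases to r(ρ). The second claim follows because 12K_G² < 49.

For the converse, use the matrices P_δ of Example 1 and T = 1/ln(1/r). A discrete-time certificate for P_δ is a continuous-time certificate for P_δ − I. So none exists at level 2 tan ω, and 2 tan ω ≤ 6/√T by (1). ∎

### The complex case

Now let the data and the norm N be complex. Let the full blocks range over complex contractions and the scalars δ_k over the unit disc. Real scalar blocks are excluded. Let ρ̄ be the bound given by the complex Matrix Cube Theorem [3].

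**Stiffness Theorem, Complex Case.** *Under these assumptions, for every m and K and every κ ≥ 1,*

$$\rho_\kappa\le6\sqrt\mu\,\log_2(3\kappa)\cdot\bar\rho .$$

**Proof.**

**A.** Lemmas 1–3 remain true with conjugate transposes, complex Gaussians, and phases in place of signs. The constant becomes γ = K_G^ℂ√μ, where K_G^ℂ < 1.41 (Haagerup [5]).

A solution of (C[θ]) still gives a solution of the approximating system. For a complex scalar block, that system requires

$$\begin{bmatrix}X_k-V_k&C_k^HB_k^HX\\XB_kC_k&V_k\end{bmatrix}\succeq0,$$

which holds with V_k = XB_kS_k⁻¹B_k^H X and X_k = C_k^H S_kC_k + V_k.

**B.** Suppose that 𝒴 contains 0, is invariant under multiplication by phases, and satisfies ‖F+Y‖_N ≤ 1. We claim that

$$v_q(2^J)\le J^{q-1}\qquad(q\ge1).\tag{7}$$

The proof uses a dyadic decomposition of Rademacher–Menshov type. Identify the times, in their order, with binary strings of length J. The *type* of t_1 < … < t_q is (h_1, …, h_{q−1}), where h_ℓ is the position of the first digit at which t_ℓ and t_{ℓ+1} differ. There are at most J^{q−1} types. So it suffices to show that the terms of (5) of one type sum to a matrix of norm at most 1.

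Fix a type, and let I_ℓ be the set of times that occur in position ℓ in tuples of this type. For ℓ < ℓ′, put h = min{h_ℓ, …, h_{ℓ′−1}}. Digit h equals 0 on I_ℓ and 1 on I_{ℓ′}. Hence the sets I_ℓ are disjoint. Moreover, a tuple in I_1×…×I_q is increasing and of this type exactly when t_ℓ and t_{ℓ+1} share their first h_ℓ − 1 digits for every ℓ.

For 1 ≤ ℓ < q, attach an independent uniform phase to each string of length h_ℓ − 1. Let ζ_ℓ(t) be the phase attached to the prefix of t. Let ζ_0 be one more independent uniform phase, the same for all t, and let ζ_q = 1. Put

$$Y_t=\overline{\zeta_{\ell-1}(t)}\,\zeta_\ell(t)\,Y_t^{(\ell)}\ \ (t\in I_\ell),\qquad Y_t=0\ \text{ otherwise}.$$

The matrix 𝔼[ζ_0(F+Y_n)⋯(F+Y_1)], with n = 2^J, has norm at most 1. Expand the product. A term survives the averaging exactly when two conditions hold:

- it uses one time from I_1;
- for every ℓ < q and every prefix of length h_ℓ − 1, it uses equally many times with that prefix from I_ℓ and from I_{ℓ+1}.

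These are precisely the terms of (5) of the given type, each with coefficient 1. This proves (7).

**C.** Normalize as before, and take τ = α/2 and F = I + τ(A + αI/2). By (4), estimate (7) applies to 𝒴 = τ𝔛. Let n = 2^J be the least power of 2 with n ≥ 4κ², so that 2 ≤ J ≤ 2log₂(3κ).

Put θ = 1/(2γJ). By Lemma 3 and (7), a product of n maps F + θτ**E**_t has norm at most

$$1+J^{-1}\sum_{q\ge1}2^{-q}\le3/2 .$$

For s = 1 + α²/4 we have sⁿ ≥ 2. So (F/s, θτ/s) is lifted-stable, and (C[θ]) follows as in step E. Finally, 1/θ ≤ 6√μ·log₂(3κ). ∎

We do not know whether the logarithm is needed in the complex case.
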